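# Distributed online generalized Nash equilibrium learning in multi-cluster games: Minimax rates for every delay pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online learning of the variational generalized Nash equilibrium (vGNE) in strongly monotone multi-cluster games with time-varying coupled constraints. Each agent receives its own cost and constraint functions after arbitrary delays. The cost of a delay pattern is shown to be governed by one combinatorial quantity $\Psi_T(k)$, the largest number of rounds that $k$ changes of the game can keep hidden from the network. Suppose that the vGNE has path length at most $k$. A leaderless algorithm, with one exchange between neighbors per round, attains regret and constraint violation $\mathcal O(\Psi_T(k))$ when the constraint gradients are Lipschitz. A lower bound of the same order holds for every delay pattern. For general differentiable convex constraints the bound gains an additive term $k\log(2T/k)$, which deterministic first-order algorithms cannot avoid in general. Under the assumptions of Liu, Wen, Fang, Huang and Chen, these results determine the optimal regret exponent. For the parameters of their corollary, it is $5/16$ in place of $29/32$.

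## I. Introduction

In a multi-cluster game, agents cooperate inside clusters while the clusters compete under shared constraints. In the online version, the costs and constraints change in every round and are disclosed only after the decisions are made. The agents must therefore follow a moving equilibrium using outdated local information.

Distributed online GNE learning was studied by Lu, Li and Wang [2] for fixed constraints. For time-varying constraints without delays, Meng et al. [3] obtained regret $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Phi_T})$, where $\Phi_T$ is the path length of the vGNE. Delayed feedback was treated in [4], [5].

The closest work is that of Liu et al. [1], who introduced multi-cluster games with heterogeneous time-varying delays. Let the path length, the backlog of each agent and its total delay grow as $T^\phi$, $T^u$ and $T^\tau$, respectively. For every choice of step sizes, the regret exponent stated in [1, Theorem 1] is at least
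$$\max\Big\{\frac{1+u+\phi}{2},\ \frac{2+\tau+\phi}{4}\Big\}\ge\frac34. \tag{1}$$
Later papers add Byzantine agents [6], or privacy and communication delays [7].

Faster rates are known in simpler models. On a fixed feasible set without delays, contractive methods have error linear in the path length [8], [9]. Linear convergence in time-varying GNE problems is available under full-row-rank equality constraints [10]. For a single learner with delays, [11]–[13] bound the dynamic regret against arbitrary comparators, a different benchmark for which $\sqrt T$ growth is unavoidable in the worst case. In delayed bandit optimization, the placement of the delays is known to matter beyond their sum and peak backlog [14]. None of these results determines the optimal rate in the model of [1].

This paper makes three contributions.

1. An algorithm is given whose regret and violation are bounded in terms of $\Psi_T(k)$ (Theorem 1). It needs no knowledge of the delays, no rank condition and no bound on the variation of the multipliers.
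2. Regret and violation are each shown to be at least a constant times $\Psi_T(k)$ for every delay pattern (Theorem 2). On some patterns, the logarithmic term for constraints without Lipschitz gradients is also necessary for deterministic first-order algorithms (Theorem 3).
3. The exponent (1) is replaced by the optimal one (Corollary 1):
$$\nu=\min\Big\{1,\ u+\phi,\ \max\Big\{u,\frac{\tau+\phi}{2}\Big\}\Big\}. \tag{2}$$

The violation statement of [1] requires a correction, which is explained in Remark 2.

Section II sets up the model, and Section III describes the algorithm. Section IV states the results. Section V evaluates them on specific delay patterns, and Section VI concludes. All proofs are in the Appendix.

**Notation.** Write $[T]=\{1,\dots,T\}$. The Euclidean norm is $\|\cdot\|$, the $r$th entry of $x$ is $[x]_r$, and $[x]_+$ is the entrywise positive part. The projection onto a closed convex set $C$ is $\mathcal P_C$. Intervals of rounds contain integers only, and $\sum_{i,j}$ runs over all agents.

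## II. Problem Formulation

There are $N$ clusters. Cluster $i$ has $n_i$ agents, and $n=\sum_in_i$. In round $t\in[T]$, agent $j$ of cluster $i$ chooses $x_{ij,t}$ in a compact interval $\Omega_i$ of positive length. Its cost is $f_j^{i,t}(x_{ij,t},x_{-i,t})$, where $x_{-i,t}$ lists the decisions outside cluster $i$. Its constraint function is $g_j^{i,t}:\mathbb R\to\mathbb R^m$. Each cluster minimizes the sum of its members' costs, subject to agreement among its members and to $\sum_{i,j}g_j^{i,t}(x_{ij,t})\le0$.

A profile in which every cluster agrees is identified with a point $x\in\Omega=\prod_i\Omega_i\subset\mathbb R^N$. Put $D=1+\operatorname{diam}\Omega$ and
$$[F_t(x)]_i=\sum_{j=1}^{n_i}\nabla f_j^{i,t}(x_i,x_{-i}),\qquad g_t(x)=\sum_{i,j}g_j^{i,t}(x_i),$$
where $\nabla f_j^{i,t}$ is the derivative in the agent's own variable. Let $\nabla g_t(x)\in\mathbb R^{m\times N}$ be the Jacobian of $g_t$, and let $\chi^t=\{x\in\Omega:g_t(x)\le0\}$.

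**Definition 1. (vGNE)** The vGNE of round $t$ is the point $x_t^*\in\chi^t$ such that $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\chi^t$.

It exists and is unique under the following conditions.

**Assumption 1. (Convexity and boundedness)** Each $f_j^{i,t}$ is convex and differentiable in the agent's own variable. Each component of $g_j^{i,t}$ is convex and differentiable. On the decision sets, $|\nabla f_j^{i,t}|\le G$ and $\|\nabla g_j^{i,t}\|\le G$. Slater's condition holds, and $x_t^*$ has a Karush–Kuhn–Tucker (KKT) multiplier $\mu_t^*\ge0$ with $\|\mu_t^*\|_1\le\vartheta$.

**Assumption 2. (Strong monotonicity)** For $x,y\in\Omega$, $\langle F_t(x)-F_t(y),x-y\rangle\ge\sigma\|x-y\|^2$, where $\sigma>0$.

**Assumption 3. (Smooth costs)** Each $F_t$ is $L$-Lipschitz on $\Omega$.

**Assumption 4. (Connectivity)** The agents exchange one message per round with their neighbors in a connected undirected graph. An integer $h\ge1$ bounding its diameter is known.

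**Remark 1.** These conditions are no stronger than those used in [1]. Restricting Assumptions 2 and 3 of [1] to agreeing profiles gives the versions above, with $L=ln^{3/2}$. The uniform multiplier bound is used in [1, Appendix E] and in [3].

The next condition is optional. It only removes a logarithm.

**Assumption 5. (Smooth constraints)** Each component of $g_t$ has an $L_g$-Lipschitz gradient on $\Omega$.

Define the exact penalty $\pi_t(x)=\vartheta\max\{0,[g_t(x)]_1,\dots,[g_t(x)]_m\}$. Stationarity, convexity and complementary slackness give, for all $x\in\Omega$,
$$\langle F_t(x_t^*),x-x_t^*\rangle\ge-\langle\mu_t^*,\nabla g_t(x_t^*)(x-x_t^*)\rangle\ge-\langle\mu_t^*,g_t(x)\rangle\ge-\pi_t(x). \tag{3}$$

The path length is $\Phi_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|_1$. The system-wise regret of [1] and the violation of the coupled constraint are
$$\mathcal R(T)=\sum_{t=1}^T\sum_{i,j}\Big(f_j^{i,t}(x_{ij,t},x_{-i,t}^*)-f_j^{i,t}(x_{i,t}^*,x_{-i,t}^*)\Big),$$
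$$\mathcal{CV}(T)=\sum_{t=1}^T\Big\|\Big[\sum_{i,j}g_j^{i,t}(x_{ij,t})\Big]_+\Big\|.$$
In $\mathcal{CV}(T)$, slack in one round cannot offset violation in another.

**Remark 2.** The violation in [1] is the agentwise quantity $\mathcal{CV}_0(T)=\|\sum_t\sum_{i,j}[g_j^{i,t}(x_{ij,t})]_+\|$. The sublinear bound claimed for it cannot hold as stated. Take two agents whose constraint functions are the constants $1$ and $-2$. Every profile is strictly feasible, yet $\mathcal{CV}_0(T)=T$ for every algorithm. The proof in [1] applies its Lemma 3, stated for $\mu\ge0$, to a nonpositive $\mu$.

Theorem 1 below therefore bounds both $\mathcal{CV}(T)$ and $|\mathcal{CV}_0(T)-\mathcal{CV}_0^*(T)|$, where $\mathcal{CV}_0^*(T)$ is the value along the vGNE sequence. This bounds $\mathcal{CV}_0(T)$ itself whenever every local constraint function is nonpositive at the vGNE.

## III. Algorithm Development

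As in [1], the functions $f_j^{i,s}$ and $g_j^{i,s}$ reach their owner at the start of round $s+\tau_{ij,s}$ and can be evaluated from then on. The delays $\tau_{ij,s}\in\{1,2,\dots\}\cup\{\infty\}$ are arbitrary. Their array is called the *delay pattern*.

Functions taken from different rounds form a game whose equilibrium may be far from every $x_t^*$. The algorithm therefore works on a single past round whose feedback all agents hold.

In each round, every agent issues one *packet*, labeled with its origin and date. It also forwards the packets that it has just received for the first time. Thus a packet issued in round $t$ is known to everyone at the start of round $t+h$.

Each packet announces the **two largest** timestamps that the agent has received and not yet announced, or all of them if there are fewer than two. Round $s$ is *certified* at time $t$ if every agent announced it in a packet issued by round $t-h$. Let $p_t$ be the largest certified round, with $p_t=0$ if there is none. All agents know $p_t$, it is nondecreasing, and $p_t<t$.

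Time is divided into *frames* of $h$ rounds and *epochs* of $M$ frames. Epoch $e$ starts at $t_e=1+(e-1)hM$. During this epoch, the agents play a common estimate $z_e\in\Omega$ and work on the game of round $s=p_{t_e}$. If $s=0$, they set $z_{e+1}=z_e$.

Otherwise, at the start of a frame they may query a common point $q\in\Omega$. Each agent adds the record
$$\big(\nabla f_j^{i,s}(q_i,q_{-i}),\ g_j^{i,s}(q_i),\ \nabla g_j^{i,s}(q_i)\big) \tag{4}$$
to its packet. At the start of the next frame, everyone knows $F_s(q)$, $g_s(q)$ and $\nabla g_s(q)$. One of two update rules is used, with a common way of breaking ties.

**Rule L (linearization, under Assumption 5).** Take $M=1$ and $\alpha=(2\vartheta L_g+2L^2/\sigma)^{-1}$. Query $z_e$ and set
$$z_{e+1}=\mathcal P_C\big(z_e-\alpha F_s(z_e)\big),\qquad C=\{x\in\Omega:g_s(z_e)+\nabla g_s(z_e)(x-z_e)\le0\}. \tag{5}$$

**Rule E (ellipsoid, with accuracy $\epsilon\in(0,1]$).** Put $B=nG(1+\vartheta)$ and
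$$\eta=\min\Big\{1,\frac{\sigma^3\epsilon^4}{BD(2B+LD)^2}\Big\},\qquad M=1+\Big\lceil2N^2\ln\frac{\sqrt N}{\eta}\Big\rceil. \tag{6}$$
Let $E_1\supseteq\Omega$ be the axis-parallel ellipsoid concentric with $\Omega$ whose semi-axes are $\sqrt N$ times the half-lengths of the $\Omega_i$. In frame $v\in[M]$, let $q_v$ be the center of $E_v$.

- If $q_v\in\Omega$, query it, and let $H_v$ be $F_s(q_v)$ plus the gradient of an active term in the maximum defining $\pi_s$.
- If $q_v\notin\Omega$, let $H_v=q_v-\mathcal P_\Omega(q_v)$.

Let $E_{v+1}$ be the ellipsoid of least volume containing $\{x\in E_v:\langle H_v,x-q_v\rangle\le0\}$. With $\mathcal Z$ denoting the set of queried centers, which contains $q_1$, set
$$z_{e+1}\in\arg\min_{x\in\mathcal Z}\max_{y\in\mathcal Z}\Delta_s(x,y),\qquad\Delta_s(x,y)=\langle F_s(x),x-y\rangle+\pi_s(x)-\pi_s(y). \tag{7}$$

---

**Algorithm 1.** Certified-round GNE learning, for agent $j$ in cluster $i$

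**Initialize:** Fix a common $z_1\in\Omega$ and one of Rules L and E.

**for** $t=1,\dots,T$ **do**

1. Receive the due feedback and the neighbors' messages. Compute $p_t$.
2. If a frame starts, complete the update of the preceding frame. If $t=t_e$, adopt $z_e$ and fix $s=p_t$ for the epoch.
3. Play $x_{ij,t}=[z_e]_i$, where $e$ is the current epoch.
4. Issue a packet with the two largest unannounced timestamps. Add (4) if a query is due.
5. Send this packet and the newly received packets to the neighbors.

**end for**

---

**Remark 3.** All agents perform the same computation on the same records, so their copies of $z_e$ coincide without a coordinator. A message contains at most one packet per agent, hence $\mathcal O(nm)$ numbers. Spreading each record over $2m+1$ packets reduces this to $\mathcal O(n)$, no larger in order than in [1], and replaces $h$ by $h+2m$. Unlike [1], the algorithm relays local values and derivatives, and it uses $\Omega$ and the constants in the assumptions.

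**Remark 4.** The two rules adapt classical tools. Linearizing the constraints goes back to Pshenichnyj [15]; see [16] for a related method for variational inequalities. Ellipsoid methods for variational inequalities appear in [17], [18]. The passage from contraction to path-length bounds follows [8], [9]. The contribution here is the treatment of heterogeneous delays and the resulting matching bounds.

## IV. Main Results

For $s\in[T]$, define
$$c_s=\max_{i,j}(s+\tau_{ij,s}),\qquad\bar c_s=\min_{s\le s'\le T}c_{s'},\qquad\mathcal B_s=[s,\bar c_s)\cap[T].$$
Here $c_s$ is the time at which round $s$ has been delivered to all agents. During the *blind window* $\mathcal B_s$, no round from $s$ onward has been fully delivered. This notion is related to the age of information [19].

**Definition 2. (Delay profile)** For $k\in[T]$,
$$\Psi_T(k)=\max_{S\subseteq[T],\ |S|\le k}\Big|\bigcup_{s\in S}\mathcal B_s\Big|.$$

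Since $s\in\mathcal B_s$, one has $k\le\Psi_T(k)\le T$. The first two lemmas control the cost of using certified rounds. Set $x_0^*=z_1$.

**Lemma 1.** Let Assumption 4 hold. If $s,t\in[T]$ and $t\ge s+2|\mathcal B_s|+h$, then $p_t\ge s$.

*Proof:* Given in Appendix A.

**Lemma 2.** Let Assumptions 1–4 hold, and let $\Phi_T\le k$ with $k\in[T]$. Then
$$\sum_{t=1}^T\|x_{p_t}^*-x_t^*\|\le D\big(2\Psi_T(k)+hk\big).$$

*Proof:* Given in Appendix B.

The next two lemmas concern an epoch with $s=p_{t_e}\ge1$.

**Lemma 3.** Under Assumptions 1–5, Rule L gives $\|z_{e+1}-x_s^*\|\le(1-\alpha\sigma/2)\|z_e-x_s^*\|$.

*Proof:* Given in Appendix C.

**Lemma 4.** Under Assumptions 1–4, Rule E gives $\|z_{e+1}-x_s^*\|\le\epsilon$.

*Proof:* Given in Appendix D.

The delay statistics used in [1] are the backlog and the total delay of the delivered feedback:
$$\mathcal U_{ij,t}=\{s\le t:s+\tau_{ij,s}>t+1\},\qquad U=\max_{i,j}\max_{t\le T}|\mathcal U_{ij,t}|,$$
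$$\mathcal T=\max_{i,j}\sum_{s:\ s+\tau_{ij,s}\le T+1}\tau_{ij,s}.$$

**Lemma 5.** Every delay pattern satisfies
$$\Psi_T(k)\le\min\big\{T,\ k(1+nU),\ nU+\sqrt{2nk\mathcal T}\big\}.$$

*Proof:* Given in Appendix E.

Let $x_t\in\Omega$ be the profile played by Algorithm 1, and let $\mathcal E(T)=\sum_t\|x_t-x_t^*\|$ be its tracking error.

**Theorem 1.** Let Assumptions 1–4 hold. For every delay pattern, Algorithm 1 satisfies
$$\max\big\{|\mathcal R(T)|,\ \mathcal{CV}(T),\ |\mathcal{CV}_0(T)-\mathcal{CV}_0^*(T)|\big\}\le nG\,\mathcal E(T). \tag{8}$$
Moreover, the following hold for every $k\in[T]$ with $\Phi_T\le k$.

(a) With Rule L, under Assumption 5,
$$\mathcal E(T)\le2D\Psi_T(k)+hD\Big(3+\frac2{\alpha\sigma}\Big)k=\mathcal O\big(\Psi_T(k)\big).$$

(b) With Rule E,
$$\mathcal E(T)\le2D\Psi_T(k)+hD(2M+1)k+\epsilon T.$$
This is $\mathcal O(\Psi_T(k)+k\log(2T))$ for $\epsilon=1/T$, and $\mathcal O(\Psi_T(k)+k\log(2T/k))$ for $\epsilon=k/T$.

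The implied constants do not depend on $T$, $k$ or the delays.

*Proof:* Given in Appendix F.

Only the choice $\epsilon=k/T$ uses knowledge of the path length. Rule L does not use $T$ either.

**Theorem 2.** Fix any cluster sizes, any $m\ge1$, any delay pattern and any $k\in[T]$. Let $\Omega_i=[-1,1]$. There is a distribution over games with $\Phi_T\le k$ under which every algorithm has
$$\mathbb E\,\mathcal R(T)\ge\frac{\Psi_T(k)}{50},\qquad\mathbb E\,\mathcal{CV}(T)\ge\frac{\Psi_T(k)}{10}.$$
The games have quadratic costs and affine constraints. They satisfy Assumptions 1–3 and 5 with $G=L=3$, $\sigma=1/4$, $\vartheta=2$ and $L_g=0$. The algorithm may be centralized and randomized, and it may know the delay pattern.

*Proof:* Given in Appendix G.

**Remark 5.** With smooth constraints, the minimax regret and the minimax violation are therefore both $\Theta(\Psi_T(k))$ for each individual delay pattern. With or without Assumption 5, sublinear growth can be guaranteed for a known path budget $k=k_T$ if and only if $\Psi_T(k)=o(T)$. Indeed, this condition forces $k=o(T)$, and hence $k\log(2T/k)=o(T)$.

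Call an algorithm *$Q$-query* if it accesses the delivered constraint functions only through value-and-derivative evaluations, at most $Q$ per round over the whole network. Algorithm 1 is $n$-query. The next theorem shows that, for deterministic algorithms of this kind, the bound in Theorem 1(a) can fail without Assumption 5.

**Theorem 3.** Let $N=n=2$, $m=1$, $\Omega_i=[-1,1]$, $k\in[T]$ and $Q\in\{1,2,\dots\}$. Suppose that odd rounds have delay $1$ and even rounds have delay at least $\log_2(T/k)$, so that $\Psi_T(k)\le2k$. For every deterministic $Q$-query algorithm, there is a game with $\Phi_T\le k$ on which
$$\mathcal{CV}(T)\ge\frac{3k}{32}\Big\lfloor\frac{\log_2(T/k)}{10Q}\Big\rfloor.$$
The game satisfies Assumptions 1–3 with $\sigma=L=1$ and $G=\vartheta=2$.

*Proof:* Given in Appendix H.

**Corollary 1.** Let Assumptions 1–4 hold. Suppose that $U=\mathcal O(T^u)$, $\Phi_T=\mathcal O(T^\phi)$ and $\mathcal T=\mathcal O(T^\tau)$, where $u,\phi\in[0,1)$ and $\tau\ge1$. Let $\nu$ be given by (2).

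If $u>0$, Rule E with $\epsilon=1/T$ gives
$$\mathcal R(T)=\mathcal O(T^\nu),\qquad\mathcal{CV}(T)=\mathcal O(T^\nu).$$
If $u=0$, it gives $\mathcal O(T^\nu\log T)$, and Rule L gives $\mathcal O(T^\nu)$ under Assumption 5. For all these parameters, no algorithm can guarantee $o(T^\nu)$ for either quantity.

*Proof:* Given in Appendix I.

**Remark 6.** Since $\nu\le u+\phi$, the exponent (1) is at least $(1+\nu)/2$. The guaranteed rate for $\mathcal R(T)/T$ is thus at least squared, up to a logarithm when $u=0$. The following table gives some instances.

| Setting | Regret exponent stated in [1] | Optimal exponent $\nu$ |
|---|---|---|
| Bounded delays | at least $(3+\phi)/4$ | $\phi$ |
| $u=\frac14,\ \phi=\frac1{16},\ \tau=1$ ([1, Corollary 1]) | $29/32$ | $5/16$ |
| $u=\phi=\frac12,\ \tau=1$ | at least $1$ | $3/4$ |

The standing assumptions $u<1$ and $\tau+\phi<2$ of [1] already imply $\nu<1$. The additional condition $u+\phi<1$ in [1] is therefore unnecessary. So is the bound imposed there on the number of arrivals per round.

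## V. Examples

The following examples are analytical, and no simulation is used. The first three delay types are among those tested in [1].

**Constant delay $d$.** Here $\mathcal B_s=[s,s+d)\cap[T]$, so $\Psi_T(k)=\min\{kd,T\}$.

**Periodic batches.** Suppose that feedback is released in consecutive batches of $d$ rounds. Every window has length $\mathcal O(d)$, and the window of the first round of a batch covers that batch. Hence $\Psi_T(k)=\Theta(\min\{kd,T\})$.

**Growing batches.** Suppose that the batch lengths are $d,2d,3d,\dots$, with $d$ fixed. This is Type 2 in [1], which lies outside the assumptions of that paper. Every window has length $\mathcal O(\sqrt T)$, and $\Theta(\sqrt T)$ batches have length $\Theta(\sqrt T)$. Hence $\Psi_T(k)=\Theta(\min\{k\sqrt T,T\})$, and sublinear growth can be guaranteed exactly when $k=o(\sqrt T)$.

**Quadratic total delay.** It is asked in [1] whether learning is possible when $\tau\ge2$. The answer depends on how the delays are aligned. Give all agents delay $1$ on odd rounds and $\lceil T/2\rceil$ on even rounds. Then $U=\Theta(T)$ and $\mathcal T=\Theta(T^2)$, but $\Psi_T(k)\le2k$.

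Now let $n\ge2$ and exchange the roles of odd and even rounds for one agent. The orders of $U$ and $\mathcal T$ do not change, but $\Psi_T(1)\ge T/2$. Linear regret is then unavoidable.

## VI. Conclusion

For online multi-cluster games with smooth coupled constraints, the minimax regret and violation have been determined up to constants for every delay pattern. Under the assumptions of [1] alone, the optimal exponent is (2), and the rate is tight up to constants whenever $u>0$.

One gap remains. Without Assumption 5, the bounds can differ by a logarithmic factor on patterns with short blind windows. Theorem 3 closes this gap on one family of patterns for deterministic first-order algorithms, but it does not cover, for example, the delay-free pattern.

## Appendix

### A. Proof of Lemma 1

Suppose that an agent receives timestamp $s'$ in round $r$ and has not announced it by the end of round $v\ge r$. In each of the rounds $r,\dots,v$, it then announced two new timestamps from $[s'+1,v-1]$. Therefore
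$$2(v-r+1)\le v-s'-1,$$
which gives $v<2r-s'$. The timestamp is thus announced by round $2r-s'$. It follows that $s'$ is certified at all times from $2c_{s'}-s'+h$ onward.

Now let $s+2|\mathcal B_s|+h\le t\le T$. The window $\mathcal B_s$ is not truncated by the horizon, so $\bar c_s=s+|\mathcal B_s|$. Choose $s'\ge s$ with $c_{s'}=\bar c_s$. Then
$$2c_{s'}-s'+h\le s+2|\mathcal B_s|+h\le t,$$
and hence $p_t\ge s'\ge s$. ∎

### B. Proof of Lemma 2

The path is replaced by at most $k$ random change points, using systematic sampling [20]. Put $A_0=0$ and $A_t=D^{-1}\sum_{s=1}^t\|x_s^*-x_{s-1}^*\|$. Then
$$A_T\le(D-1+k)/D\le k. \tag{9}$$
Let $\zeta$ be uniform on $[0,1)$, and define
$$S=\{s\in[T]:\lfloor A_s+\zeta\rfloor>\lfloor A_{s-1}+\zeta\rfloor\}.$$
By (9), $|S|\le k$. For $p<t$, the set $S$ meets $(p,t]$ exactly when $\lfloor A_t+\zeta\rfloor>\lfloor A_p+\zeta\rfloor$. This event has probability $\min\{1,A_t-A_p\}$. Consequently,
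$$\sum_t\|x_{p_t}^*-x_t^*\|\le D\sum_t\min\{1,A_t-A_{p_t}\}=D\,\mathbb E\big|\{t\in[T]:S\cap(p_t,t]\ne\emptyset\}\big|. \tag{10}$$

By Lemma 1, the last set is contained in $\bigcup_{s\in S}[s,s+2|\mathcal B_s|+h)$. Decompose $\bigcup_{s\in S}\mathcal B_s$ into maximal intervals $[a,a+b)$. There are at most $k$ of them, and their total length is at most $\Psi_T(k)$.

If $\mathcal B_s\subseteq[a,a+b)$, then $s+2|\mathcal B_s|\le a+2b$. The set in (10) is therefore covered by the intervals $[a,a+2b+h)$, whose total length is at most $2\Psi_T(k)+hk$. ∎

### C. Proof of Lemma 3

Drop the index $s$. Write $z=z_e$, $z^+=z_{e+1}$, $a=\|z-x^*\|$ and $d=\|z^+-z\|$. By convexity of $g$, the set $C$ in (5) contains $x^*$. The projection inequality $\langle z-\alpha F(z)-z^+,x^*-z^+\rangle\le0$ gives
$$\|z^+-x^*\|^2\le a^2-d^2-2\alpha\langle F(z),z^+-x^*\rangle. \tag{11}$$

Since $z^+\in C$, Assumption 5 gives $[g(z^+)]_r\le L_gd^2/2$ for all $r$. Hence $\pi(z^+)\le\vartheta L_gd^2/2$. By (3) and Assumptions 2 and 3,
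$$\begin{aligned}\langle F(z),z^+-x^*\rangle&=\langle F(z)-F(x^*),z-x^*\rangle+\langle F(z)-F(x^*),z^+-z\rangle+\langle F(x^*),z^+-x^*\rangle\\&\ge\sigma a^2-Lad-\vartheta L_gd^2/2.\end{aligned}$$
Insert this into (11) and use $2\alpha Lad\le d^2/2+2\alpha^2L^2a^2$. The result is
$$\|z^+-x^*\|^2\le(1-2\alpha\sigma+2\alpha^2L^2)a^2-(\tfrac12-\alpha\vartheta L_g)d^2.$$
The choice of $\alpha$ ensures $2\alpha L^2\le\sigma$ and $\alpha\vartheta L_g\le1/2$. The right-hand side is thus at most $(1-\alpha\sigma)a^2\le(1-\alpha\sigma/2)^2a^2$. ∎

### D. Proof of Lemma 4

Drop the index $s$. On $\Omega$, one has $\|F\|\le nG$, and $\pi$ is $\vartheta nG$-Lipschitz. Thus $\Delta(x,\cdot)$ is $B$-Lipschitz. Also, $\|H_v\|\le B$ at every queried center.

Since $\pi(x^*)=0$, inequality (3) and strong monotonicity give
$$\sigma\|x-x^*\|^2\le\Delta(x,x^*),\qquad x\in\Omega. \tag{12}$$
Inequality (3) also says that $\Delta(x^*,y)\le0$. Hence, for $x,y\in\Omega$,
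$$\begin{aligned}\Delta(x,y)&\le\Delta(x,y)-\Delta(x^*,y)\\&=\langle F(x),x-x^*\rangle+\langle F(x)-F(x^*),x^*-y\rangle+\pi(x)\\&\le(B+LD)\|x-x^*\|.\end{aligned} \tag{13}$$
At a queried center, (12) and convexity of $\pi$ imply
$$\sigma\|q_v-x^*\|^2\le\langle H_v,q_v-x^*\rangle. \tag{14}$$

The next step is to find $q\in\mathcal Z$ with
$$\sigma\|q-x^*\|^2\le BD\eta. \tag{15}$$
If some $H_v=0$, then $q_v\in\Omega$, and (14) gives $q_v=x^*$.

Otherwise every step is a central cut. Half of an ellipsoid in $\mathbb R^N$ lies in an ellipsoid whose volume is at most $\exp(-1/(2N))$ times the original volume [21, Lemma 2.3]. Since $\operatorname{vol}E_1\le N^{N/2}\operatorname{vol}\Omega$, (6) gives $\operatorname{vol}E_{M+1}<\eta^N\operatorname{vol}\Omega$.

Some point $y\in x^*+\eta(\Omega-x^*)\subseteq\Omega$ is therefore removed by a cut, so that $\langle H_v,y-q_v\rangle>0$ for some $v$. A cut at a center outside $\Omega$ removes no point of $\Omega$. Hence $q_v\in\mathcal Z$, and (14) gives
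$$\sigma\|q_v-x^*\|^2\le\langle H_v,y-x^*\rangle\le BD\eta.$$
This proves (15).

Finally, (12), (7), (13), (15) and (6) yield
$$\begin{aligned}\sigma\|z_{e+1}-x^*\|^2&\le\Delta(z_{e+1},q)+B\|q-x^*\|\\&\le\max_{y\in\mathcal Z}\Delta(q,y)+B\|q-x^*\|\\&\le(2B+LD)\sqrt{BD\eta/\sigma}\le\sigma\epsilon^2.\end{aligned}$$
∎

### E. Proof of Lemma 5

The bound $T$ is immediate. If $\mathcal B_s=[s,t]$, every $s'\in[s,t-1]$ has $c_{s'}>t$ and so belongs to some $\mathcal U_{ij,t-1}$. Thus $|\mathcal B_s|\le1+nU$, which gives the second bound.

For the third, let $s_1<\dots<s_k$ attain $\Psi_T(k)$, and put $s_{k+1}=T+1$. Because $\bar c_s$ is nondecreasing, the intervals
$$\mathcal J_r=\mathcal B_{s_r}\cap[s_r,s_{r+1}),\qquad r\in[k], \tag{16}$$
partition $\bigcup_r\mathcal B_{s_r}$.

Call a round $s$ *lost* if $c_s>T+1$. A lost round belongs to some $\mathcal U_{ij,T}$, so at most $nU$ rounds are lost. Let $v_r$ count the rounds of $\mathcal J_r$ that are not lost.

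Every $s\in\mathcal J_r$ satisfies $c_s-s\ge\max\mathcal J_r-s+1$, and these lower bounds are distinct positive integers within $\mathcal J_r$. If $s$ is not lost, $c_s-s$ is one of the delays counted in some agent's total. Therefore
$$\frac12\sum_rv_r^2\le\sum_{s\text{ not lost}}(c_s-s)\le n\mathcal T.$$
The Cauchy–Schwarz inequality gives $\sum_rv_r\le\sqrt{2nk\mathcal T}$. Adding the lost rounds proves the third bound. ∎

### F. Proof of Theorem 1

Each local cost and constraint function is $G$-Lipschitz in the agent's own decision, and $|x_{ij,t}-x_{i,t}^*|\le\|x_t-x_t^*\|$. The positive part is nonexpansive, and $[g_t(x_t^*)]_+=0$. Summing over agents and rounds gives (8).

Put $y_t=x_{p_t}^*$ and $t_0=1$, so that $y_{t_0}=z_1$. Since $p_t$ is nondecreasing, (9) implies
$$\sum_{t=2}^T\|y_t-y_{t-1}\|\le Dk. \tag{17}$$
Let $\delta_e=\|z_e-y_{t_{e-1}}\|$. For a round $t$ in epoch $e$,
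$$\|x_t-x_t^*\|\le\delta_e+\|y_{t_{e-1}}-y_t\|+\|y_t-x_t^*\|.$$
Here $t-t_{e-1}<2hM$. When the middle term is bounded by increments of $y$, each increment is therefore counted in at most $2hM$ rounds. By (17) and Lemma 2,
$$\mathcal E(T)\le2D\Psi_T(k)+hD(2M+1)k+\sum_{t=1}^T\delta_{e(t)}, \tag{18}$$
where $e(t)$ is the epoch containing $t$.

One has $\delta_1=0$, and $\delta_{e+1}=0$ whenever $p_{t_e}=0$. Under Rule E, Lemma 4 gives $\delta_e\le\epsilon$ in all other cases. This proves (b), since $M=\mathcal O(\log(2/\epsilon))$.

Under Rule L, Lemma 3 gives
$$\delta_{e+1}\le(1-\alpha\sigma/2)\big(\delta_e+\|y_{t_e}-y_{t_{e-1}}\|\big).$$
Summing and using (17) yields $\sum_e\delta_e\le2Dk/(\alpha\sigma)$. Each epoch has at most $h$ rounds and $M=1$, so (18) proves (a). The asymptotic forms use $k\le\Psi_T(k)$. ∎

### G. Proof of Theorem 2

Random blocks are a standard device in lower bounds with delays; see, for example, [11]. Here the blocks are the blind windows, and the unknown parameter of each round is given to the agent that receives that round last.

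*Construction.* Take $s_1<\dots<s_k$ and $\mathcal J_r$ as in (16), and let $\mathcal B=\bigcup_r\mathcal J_r$. Thus $|\mathcal B|=\Psi_T(k)$. For each round $t$, choose an agent with $t+\tau_{ij,t}=c_t$ and call it the *holder*.

Let $\omega_1,\dots,\omega_k$ and $\xi_1,\dots,\xi_T$ be independent uniform signs. Set $\theta_t=\omega_r/5$ for $t\in[s_r,s_{r+1})$, and $\theta_t=0$ for $t<s_1$.

In the first constraint component, agent $(1,1)$ contributes $\xi_tx$ and the holder contributes the constant $-\xi_t\theta_t$. If they are the same agent, the two terms are added. Other agents contribute zero, and all remaining components equal $-1$. The only effective constraint is
$$\xi_t(x_{11,t}-\theta_t)\le0.$$

With $x$ denoting the agent's own decision, the costs are as follows.

- For $t\notin\mathcal B$, each agent of cluster 1 has cost $(x-\theta_t)^2/(2n_1)$.
- For $t\in\mathcal B$ and $N\ge2$, each agent of cluster 1 has cost $(x-\xi_t)^2/(2n_1)$.
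- For $t\in\mathcal B$ and $N=1$, each agent has cost $x^2/(2n)$, and the holder has the additional term $-\theta_tx$.
- Each agent of cluster 2 has cost $(x-\frac32\bar x_1)^2/(2n_2)$, where $\bar x_1$ is the average decision in cluster 1.
- Each agent of a cluster $i\ge3$ has cost $x^2/(2n_i)$.

*Verification of the assumptions.* The Jacobian of $F_t$ is the identity, with an additional entry $-3/2$ in position $(2,1)$ when $N\ge2$. The stated values of $\sigma$ and $L$ follow, and all local derivatives are bounded by $3$. The agent-level pseudo-gradient of [1] is also strongly monotone, with modulus $1/(4n)$.

The choice $x_1=-\xi_t$ is strictly feasible. The vGNE consists of the first $N$ entries of $(\theta_t,\frac32\theta_t,0,\dots)$. Its multiplier is $1-\xi_t\theta_t\le6/5$ if $t\in\mathcal B$ and $N\ge2$, and zero otherwise. There are at most $k$ changes of the vGNE, each of $\ell_1$ length at most $\frac25\cdot\frac52=1$. Hence $\Phi_T\le k$.

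*Available information.* Let $t\in\mathcal J_r$. Rounds before $s_r$ do not involve $\omega_r$. In a round $s\in[s_r,t)$, only the holder's functions involve $\omega_r$, and they arrive at time $c_s\ge\bar c_{s_r}>t$. The decisions of round $t$ are therefore independent of $(\omega_r,\xi_t)$.

*Violation.* In such a round, the expected violation is
$$\mathbb E[\xi_t(x_{11,t}-\theta_t)]_+=\tfrac12\mathbb E|x_{11,t}-\theta_t|\ge\tfrac1{10}.$$

*Regret.* If $N\ge2$, cluster 1 has expected regret
$$\frac1{2n_1}\sum_j\mathbb E\big(x_{1j,t}^2-\theta_t^2\big)\ge-\frac1{50}$$
in this round. Cluster 2 has expected regret
$$\frac1{2n_2}\sum_j\mathbb E\big(x_{2j,t}-\tfrac32\theta_t\big)^2\ge\frac9{200}.$$
The other clusters contribute nonnegative amounts, so the total is at least $1/40$. If $N=1$, the expected regret is
$$\frac1{2n}\sum_j\mathbb Ex_{1j,t}^2+\frac12\mathbb E\theta_t^2\ge\frac1{50}.$$

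In a round outside $\mathcal B$, the point $x_{i,t}^*$ minimizes each $f_j^{i,t}(\cdot,x_{-i,t}^*)$, so the regret is nonnegative. Summing over the rounds proves both bounds. ∎

### H. Proof of Theorem 3

The argument uses a nested-interval resisting oracle in the manner of Nemirovsky and Yudin [22]. Let $\ell=\lfloor\log_2(T/k)/(10Q)\rfloor$. One may assume $\ell\ge1$. Put
$$J=2Q\ell,\qquad\rho=16^{-J}/4.$$
The game consists of $k/(4\rho)=k16^J$ phases of $2\ell$ rounds each. These fit in the horizon, because $2\ell k16^J\le k32^J\le T$. Any remaining rounds repeat the last game. The phases are constructed in order, and queries to earlier phases are answered with the functions already fixed.

*A family of functions.* Let $w_j=\rho4^{-j-1}$ and $a_0=0$. For $j\in[J]$, choose $a_j\in\{a_{j-1}-3w_j,\ a_{j-1}+3w_j\}$. The intervals $I_j=[a_j-w_j,a_j+w_j]$ are nested, so $|a_J|\le\rho/4$. For $\beta\in\{0,\rho^2\}$, define
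$$\psi_\beta(x)=\max\Big\{\beta,\ \max_{j\in[J]}4^{-j}\operatorname{dist}(x,I_j)\Big\},\qquad\bar\psi_\beta(x)=\frac1{2w_J}\int_{x-w_J}^{x+w_J}\psi_\beta(y)\,dy.$$
The function $\bar\psi_\beta$ is convex, differentiable and $1$-Lipschitz. It is at least $\beta$ everywhere and equals $\beta$ at $a_J$.

Suppose that $|x-a_j|\ge2w_j$. For $j'>j$,
$$\operatorname{dist}(x,I_{j'})\le\operatorname{dist}(x,I_j)+2w_j\le3\operatorname{dist}(x,I_j).$$
Also, $4^{-j}\operatorname{dist}(x,I_j)\ge4^{-j}w_j\ge\rho^2$. The $j$th term of $\psi_\beta(x)$ thus dominates $\beta$ and all later terms. It follows that, if $|x-a_j|\ge3w_j$, the value and derivative of $\bar\psi_\beta$ at $x$ depend only on $a_1,\dots,a_j$.

*Odd rounds.* The two costs are $x_1^2/2$ and $x_2^2/2$. The two constraint functions are $\bar\psi_\beta(x_1)$ and $\rho x_2$. The point $(a_J,-1)$ is strictly feasible.

The vGNE $v^\beta$ is the feasible point of least norm. The point $(a_J,-\beta/\rho)$ is feasible, and every feasible point has $x_2\le-\beta/\rho$. Hence
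$$\|v^0\|\le\rho/4,\qquad\|v^{\rho^2}\|\le5\rho/4,\qquad v_2^{\rho^2}\le-\rho. \tag{19}$$
Both points are interior to $\Omega$. Stationarity gives $v_2^\beta+\mu\rho=0$, so the multiplier is at most $5/4$.

*Even rounds.* The costs are $(x_i-v_i^\beta)^2/2$. Agent 1 has the zero constraint function. Agent 2 has $v_2^0-x_2$ if $\beta=0$, and $x_2-v_2^{\rho^2}$ if $\beta=\rho^2$. Slater's condition holds, and the vGNE is again $v^\beta$, with multiplier zero. These functions arrive after the phase ends, since their delay is at least $2\ell$.

*The adversary.* During a phase, at most $J$ queries are made to its function $\bar\psi_\beta$. At the $j$th query $x$, choose $a_j$ with $|x-a_j|\ge3w_j$. This is possible because the two candidates are $6w_j$ apart. At the end of the phase, choose any remaining $a_j$ arbitrarily.

All answers are consistent with both values of $\beta$. The algorithm therefore makes the same decisions throughout the phase in both cases. By (19), the two possible violations in an even round sum to at least
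$$v_2^0-v_2^{\rho^2}\ge3\rho/4.$$
One value of $\beta$ thus gives violation at least $3\rho\ell/8$ over the phase. Fix that value.

The total over all phases is at least $3k\ell/32$. The vGNE is constant within a phase, and by (19) it moves by at most $4\rho$ in $\ell_1$ norm between phases. Hence $\Phi_T\le k$. ∎

### I. Proof of Corollary 1

For large $T$, take $k=\max\{1,\lceil\Phi_T\rceil\}\le T$. Lemma 5 gives $\Psi_T(k)=\mathcal O(T^\nu)$. If $u>0$, then $\nu>\phi$, so $k\log T=\mathcal O(T^\nu)$. If $u=0$, then $\nu=\phi$. Theorem 1 gives the upper bounds.

For the lower bound, let $k=\lfloor T^\phi\rfloor$ and $\kappa=\min\{u,(\tau-\phi)/2,1-\phi\}$. Then $\nu=\max\{u,\phi+\kappa\}$. Consider two patterns, each common to all agents.

In the first, the initial $\lfloor T^u\rfloor$ rounds have delay $T+1$, and the others have delay $1$. Then $U\le T^u$, $\mathcal T\le T$ and $\Psi_T(k)\ge\lfloor T^u\rfloor$.

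In the second, let $w=\lfloor T^\kappa\rfloor$, so that $kw\le T$. The initial $kw$ rounds have delay $w$, and the others have delay $1$. Then $U\le T^u$ and $\mathcal T\le kw^2+T\le2T^\tau$. The windows starting at $1,w+1,\dots,(k-1)w+1$ cover $[kw]$. Hence $\Psi_T(k)\ge kw\ge T^{\phi+\kappa}/4$.

One of the two patterns has $\Psi_T(k)\ge T^\nu/4$, and Theorem 2 applies to it. Both patterns deliver at most two timestamps per agent per round, so the lower bound also holds under the arrival restriction of [1]. ∎
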